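# On the Identifiability of Nonparametric Switching Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine identifiability results for Switching Dynamical Systems compare models with finitely many regimes, and they pay for a flexible decoder with further restrictions on the prior. We show that both parts of the model can be nonparametric at once. We compare a model with all processes whose transitions contain some Gaussian noise, observed through any injective decoder. The regimes may form a continuum and may switch according to any law. For every bounded switching mechanism, we prove that the latent variables are identifiable up to an affine map for almost all weights of one layer of the transition, provided the noise variance depends sufficiently on the state. For residual dynamics with constant variance there are no exceptional weights. The proofs replace linear independence of mixture components with the growth and convexity of Gaussian convolutions. We also obtain consistent recovery of the latent variables with no bound on the number of fitted regimes. Gaussianity matters: with Laplace noise in its place, no model is identifiable in this sense.

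## 1 Introduction

A Switching Dynamical System (SDS) explains a high-dimensional time series by a continuous latent state whose dynamics depend on a hidden regime. Models in use go well beyond a finite Markov chain of regimes. The switches may respond to the state (Linderman et al., 2017), be unbounded in number (Fox et al., 2011), or blend continuously (Fraccaro et al., 2017). Any unrecorded input to a system also acts as a regime, usually a continuous one.

The latent state can be interpreted only if the data distribution determines it, which fails for unrestricted non-linear models (Hyvärinen & Pajunen, 1999). Balsells-Rodas et al. (2024) proved identifiability up to affine maps for finitely many analytic Gaussian regimes and piece-wise linear decoders. General invertible decoders have since been treated for one regime (Tolle et al., 2026), and for finitely many sticky, well-separated regimes (Balsells-Rodas et al., 2026b). The 2024 paper observes that freedom in one part of a sequential model is usually bought with constraints on another, and the 2026b paper calls this a "no free lunch" principle. The arguments for several regimes match finitely many mixture components. They do not cover a continuum of regimes, or the limit of fitted models whose number of regimes grows with the data.

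In this work we keep one structural assumption on the dynamics: each transition contains a fixed, arbitrarily small amount of Gaussian noise. Such processes are dense among all processes. We show that a non-linear change of coordinates typically destroys this property. For instance, let $z_1$ have a positive density and let

$$z_t=Fz_{t-1}+b_t+\xi_t,\qquad x_t=f(z_t),$$

where $F$ is invertible, $\xi_t$ is fresh Gaussian noise, $f$ is any injective Borel map, and $b_t$ is **any bounded process**. Then the law of $(x_1,x_2)$ determines the latent variables up to an affine map. Our contributions are as follows.

- We give three conditions, each of which makes a model identifiable among all processes with Gaussian noise and all decodable emissions (Section 3.1).
- We verify them for SDSs with arbitrary bounded switching, and for finite-regime SDSs (Section 3.2).
- We prove that the latent variables are recovered consistently as the fitted models grow (Section 4).
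- We show by counterexamples that Gaussianity and a non-degeneracy condition both matter (Section 6).

## 2 Background

### 2.1 Latent Variable Models

An *emission* is a Markov kernel $e$ from $\mathbb R^m$ to $\mathbb R^n$. Given the latent path $z_{1:T}$, the *frames* $x_t\sim e(\cdot\mid z_t)$ are independent. The *data* are $x_t+\epsilon_t$, where the $\epsilon_t$ are i.i.d. and independent of everything else. Their law is known and its characteristic function has no zeros, which allows Gaussian noise and zero noise. By dividing characteristic functions, the data law determines the law of the frames (Khemakhem et al., 2020).

**Definition 2.1.** An emission is *decodable* if there is a Borel map $D:\mathbb R^n\to\mathbb R^m$, the *encoder*, such that for every $z$ we have $D(x)=z$ for $e(\cdot\mid z)$-almost every $x$.

This covers $x=f(z)$ for any injective Borel $f$, whose inverse is Borel by the Lusin–Souslin theorem. It also covers $x=f(z,\eta)$ with $f$ injective and $\eta$ an independent nuisance variable.

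### 2.2 Switching Dynamical Systems

**Definition 2.2.** A process $z_{1:T}$ in $\mathbb R^m$ has *Gaussian innovations* with *floor* $\sigma>0$ if $z_1$ has a density and, for $t\ge2$,

$$z_t\mid z_{1:t-1}\ \sim\ G_t(\cdot\mid z_{1:t-1})*\mathcal N(0,\sigma^2I)$$

for some Markov kernel $G_t$. A *model* is such a process together with a decodable emission.

Every SDS of the form

$$z_t\mid z_{1:t-1},s_{1:t}\ \sim\ \mathcal N\big(\mathbf m(z_{1:t-1},s_t),\ \Sigma(z_{1:t-1},s_t)\big),\qquad \Sigma\succeq\sigma^2I,$$

has Gaussian innovations. To see this, split off the factor $\mathcal N(0,\sigma^2I)$ and average over the regimes. The regimes $s_t$ may lie in any measurable space and follow any law, including one with feedback from past states.

Fix a time $\tau\in\{2,\dots,T\}$ and write $u=x_{1:\tau-1}$ for the history. Let $p_u$ be the density of $z_\tau$ given $u$. By decodability this is also its density given $z_{1:\tau-1}$. The *predictive family* $\mathcal P$ is the support of the law of the random function $p_u$ in $C(\mathbb R^m)$, with the topology of locally uniform convergence. In particular $p_u\in\mathcal P$ almost surely. We use the same symbol for a law and its density.

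## 3 Identifiability Theory for Nonparametric SDSs

We first give conditions on the predictive family, and then verify them for switching systems. All conditions concern the true model only.

### 3.1 Identifiable Processes with Gaussian Innovations

**Definition 3.1.** A model with encoder $D$ is *identifiable up to affine transformations* if the following holds. For every second model with the same data law, with any floor, any latent dimension $d$ and encoder $D'$, there are $A\in\mathbb R^{m\times d}$ of rank $m$ and $b\in\mathbb R^m$ such that

$$D(x_t)=A\,D'(x_t)+b\quad\text{almost surely},\qquad t=1,\dots,T. \tag{1}$$

Thus $m$ is the smallest latent dimension compatible with the data. When $d=m$, the two latent processes are affine images of each other. If both emissions are deterministic, given by $f$ and $f'$, then necessarily $d=m$ and $f'(y)=f(Ay+b)$ for almost every $y$ (Appendix A).

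**Theorem 3.2.** *A model is identifiable up to affine transformations if, for some $\tau$, its predictive family satisfies one of the following conditions.*

**(a1)** *$\mathcal P$ contains densities $p_i=G_i*\mathcal N(0,\Sigma_i)$, $i=0,\dots,N$, with each $G_i$ compactly supported, that have two properties.*

- *Variability: the quadratic forms $\zeta^\top(\Sigma_i^{-1}-\Sigma_0^{-1})\zeta$ have no common zero in $\mathbb C^m\setminus\{0\}$.*
- *Separation: let $\mathbf p=(p_0,\dots,p_N)$, extended to an entire map on $\mathbb C^m$. Then $\mathbf p(\zeta),\mathbf p(\zeta')$ are linearly independent whenever $\zeta\ne\zeta'$, and $\mathbf p(\zeta),\partial_v\mathbf p(\zeta)$ are linearly independent whenever $v\in\mathbb C^m\setminus\{0\}$.*

**(a2)** *There are $\Sigma\succ0$, $R<\infty$ and a set $M\subset\mathbb R^m$ contained in no half-space with the following property. For every $\mu\in M$, $\mathcal P$ contains a density $G_\mu*\mathcal N(\mu,\Sigma)$ with $G_\mu$ supported in $\{|a|\le R\}$.*

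**(a3)** *The linear span of the finite Gaussian mixtures in $\mathcal P$ contains $\mathcal N(\mu,\Sigma)$ for one $\Sigma\succ 0$ and all $\mu$ in a non-empty open set.*

The proof is in Appendices A–C. For the main case (a1), it has four steps.

1. The two models assign the same posterior over histories to each frame. So their ratios of predictive densities agree, and the emissions cancel.
2. Locally, this expresses the true latent variable as an analytic function $g$ of the second one.
3. The second model's predictive densities are entire functions of order at most two. Ratios of the true ones behave like exponentials of quadratics in $g$, except near their zeros. Averaging along Brownian paths controls the zeros and gives a linear bound on $g$.
4. The bound prevents $g$ from having singularities. Liouville's theorem then makes $g$ affine.

**Remark.** The difficulty lies in steps 3 and 4. We know nothing about the complex zeros of the $p_i$, and $g$ is initially defined only on a small ball. There are also no mixture components to match. Lemma B.1 handles these points and may be useful elsewhere.

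### 3.2 Identifiable Switching Dynamical Systems

Suppose the first transition has the form

$$z_2=\mathbf m(z_1,s_2)+\mu(z_1)+\Sigma(z_1)^{1/2}\xi, \tag{2}$$

where $\xi\sim\mathcal N(0,I)$ is independent of $(z_1,s_2)$, all maps are measurable, and $\Sigma\succeq\sigma^2I$. The regime space and the conditional law of $s_2$ given $z_1$ are arbitrary. Later transitions need only satisfy Definition 2.2.

**Theorem 3.3.** *In each of the following cases a condition of Theorem 3.2 holds. The model is therefore identifiable up to affine transformations, whatever its decodable emission.*

**(i) State-dependent noise.** *In (2), let $\mathbf m(z,\cdot)$ be bounded for each $z$. Assume that no $\zeta\in\mathbb C^m\setminus\{0\}$ makes $\zeta^\top\Sigma(z_1)^{-1}\zeta$ almost surely constant. Let $\mu=W\psi$, where the feature vector $\psi(z_1)$ has at least $4m+3$ coordinates that are linearly independent as random variables. With everything else fixed, (a1) holds for Lebesgue-almost every matrix $W$.*

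**(ii) Residual dynamics.** *In (2), let $\Sigma$ be constant and $\mathbf m$ bounded. If no half-space contains $\mu(z_1)$ almost surely, then (a2) holds.*

**(iii) Finitely many regimes.** *Let $T\ge3$ and $s_t\in\{1,\dots,K\}$. Let every initial regime have positive probability and a non-degenerate Gaussian law for $z_1$. Let the transitions be $\mathcal N(\mathbf m_k(z_{t-1}),\Sigma_k)$ with analytic means. Let the regimes switch with a transition matrix $Q(z_{t-1})$ that is continuous and invertible. Assume that $\Sigma_j^{-1}\mathbf m_j-\Sigma_k^{-1}\mathbf m_k$ is non-constant for $j\neq k$, and that some $\mathbf m_k$ has an invertible Jacobian at some point. Then (a3) holds.*

The proof is in Appendix D. In (i), $W$ can be the output layer of a network with hidden units $\psi$, and it may be arbitrarily small. For diagonal $\Sigma$, the noise condition says that no non-trivial linear combination of the $m$ inverse variances is constant. This is the usual variability condition of non-linear independent component analysis (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020). Here the latent coordinates need not be conditionally independent, since the hidden regime may couple them in any bounded way. They are still recovered one by one.

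**Corollary 3.4.** *In case (i), let $\Sigma$ be diagonal and let $W$ lie outside the exceptional null set. Suppose the second model has $d=m$ and a first transition of the form (2), with diagonal covariance and with $\mathbf m(z,\cdot)$ bounded for each $z$. Then $A$ in (1) is a scaled permutation matrix.*

Identifiable priors are also weakly dense among all laws on $\mathbb R^{mT}$. Given any process $w_{1:T}$ and independent standard Gaussians $\xi_t$, put $z_t=w_t+\varepsilon\xi_t$ for $t\ne2$, and

$$z_2=\varepsilon z_1+w_2\mathbf 1\{|w_2|\le1/\varepsilon\}+\varepsilon\xi_2 .$$

Case (ii) applies, and $z_{1:T}\to w_{1:T}$ as $\varepsilon\to0$.

### 3.3 On the Identifiability Conditions

The table compares the classes within which affine identifiability has been proved.

| Result | Competing priors | Emissions | Further conditions |
|---|---|---|---|
| Balsells-Rodas et al. (2024, 2026a) | finitely many analytic Gaussian regimes | piece-wise linear, (weakly) injective | distinct regimes |
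| Tolle et al. (2026) | one Gaussian regime, constant covariance | $C^1$ embeddings | full-rank mean |
| Balsells-Rodas et al. (2026b) | finitely many analytic Gaussian regimes, recurrent | $C^1$ flows | sticky and separated regimes, a full-rank mean |
| Theorem 3.2 | all processes with Gaussian innovations | all decodable emissions | one of (a1)–(a3), on the true model only |

The first row needs no temporal dependence, because it restricts the decoder. With arbitrary decoders some dependence is necessary: an i.i.d. Gaussian process is preserved by every map that preserves its marginal law.

## 4 Model Estimation

Fitted models match the data only approximately, and their limits need not have finitely many regimes or piece-wise linear decoders. A noise floor does survive limits, which gives the following result (proof in Appendix E).

**Theorem 4.1.** *Let the true model satisfy one of (a1)–(a3). Consider a sequence of models with encoders $D_j$, a common latent dimension and a common floor, whose latent laws at time $\tau$ are tight. Assume that either*

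*(i) their frame laws converge to the true one in total variation, or*

*(ii) their data laws converge weakly to the true one, and the $D_j$ are equicontinuous.*

*Then there are affine maps $h_j$ such that, under the true model, $h_j(D_j(x_t))\to z_t$ in probability for every $t$.*

This yields a consistent estimator. Fix a latent dimension, a floor, a bound on $\mathbb E|z_\tau|^2$ and an equicontinuous family of encoders. Take all models that meet these constraints, and suppose the true model is among them. Given $j$ independent data sequences, choose a model whose data law minimises the Prokhorov distance to the empirical law, up to an error $1/j$.

The empirical law converges weakly almost surely. By the triangle inequality so does the fitted law, and (ii) applies. No penalty on the number of regimes or the size of the transition networks is needed.

## 5 Related Work

The closest results are those in Section 3.3. The 2024 analysis builds on Kivva et al. (2022), who continue a mixture density analytically from one linear piece of the decoder. We instead continue the unknown change of coordinates into the complex domain.

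Cancelling the decoder in density ratios goes back to Hyvärinen & Morioka (2016) and Khemakhem et al. (2020), where the priors are exponential families. In statistical terms it expresses an equivalence of experiments (Blackwell, 1953). Buchholz et al. (2023) treat Gaussian latent variables under interventions and general mixing. Recovering single regimes from linear combinations of predictive laws, as in Theorem 3.3(iii), follows Balsells-Rodas et al. (2026b).

Hälvä et al. (2021) and Yao et al. (2022) allow nonparametric dynamics. They require independent or conditionally independent coordinates, and identify each up to a non-linear map. Nguyen & Nguyen (2026) and Le et al. (2026) ask when an infinite mixture determines its mixing measure in known coordinates. That question arises once Theorem 3.2 has fixed the coordinates.

Our tools are classical. The use of Brownian motion in value distribution theory follows Davis (1979) and Carne (1986), and inequality (7) is a form of Kolmogorov's inequality for conjugate functions. The dimension count in Appendix D is of the kind used by Sauer et al. (1991). Condition (a2) is a case of identification at infinity (Chamberlain, 1986). The use of Hadamard's theorem for (a3) resembles the standard proof of Cramér's decomposition theorem.

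## 6 Counterexamples

The null set in Theorem 3.3(i) can be non-empty. If $\mathbf m=0$ and $W=0$ at every step, all predictive laws are symmetric. Replacing $z$ by $-z$ outside the unit ball then gives an equivalent model. The next example is smooth and has no such symmetry.

**Proposition 6.1.** *There is a Markov model in $\mathbb R^2$, with bounded random drift and standard Gaussian noise, whose ratios of predictive densities separate all points of $\mathbb R^2$, but which is not identifiable even among real-analytic diffeomorphic decoders.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\chi$ be a smooth radial density that is positive exactly on the open unit disc, and let $L(z)=\int e^{a\cdot z}\chi(a)\,da$. For $c=(c_0,c_1)$ in the unit ball of $\mathbb R\times\mathbb C$, put

$$P_c^\pm(z)=c_0+\operatorname{Re}\big(c_1(1\pm i|z|^2)z\big),\qquad p_c^\pm(z)\propto e^{-|z|^2/2}L(z)\big(L(z)+\delta P_c^\pm(z)\big).$$

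The function $L^2+\delta P_c^\pm L$ is the Laplace transform of $\chi*\chi+\delta P_c^\pm(-\nabla)\chi$. For small $\delta>0$ the latter is non-negative for all $c$, because $\chi*\chi$ is bounded below on the support of $\chi$. Hence $p_c^\pm=G*\mathcal N(0,I)$ with $G$ supported in the disc of radius 2.

The analytic diffeomorphism

$$h(z)=z\,\frac{1+i|z|^2}{1-i|z|^2}$$

preserves $|z|$ and area, and $P_c^-\circ h=P_c^+$. So it pushes $p_c^+$ forward to $p_c^-$.

Choose a continuous map $c(\cdot)$ into the unit ball whose image lies in no affine plane. Let $z_1$ be standard Gaussian and $z_t\mid z_{1:t-1}\sim p^+_{c(z_{t-1})}$. Then $h(z_t)$ also has Gaussian innovations. With decoder $h^{-1}$ it gives the same frames as $z_t$ with the identity decoder, and $h$ is not affine.

Finally, suppose $p_c^+(z)/p_c^+(z')$ is constant over the image of $c(\cdot)$. Then the affine functions $c\mapsto L(z)+\delta P_c^+(z)$ and $c\mapsto L(z')+\delta P_c^+(z')$ are proportional. Comparing the coefficients of $c_0$ and $c_1$ gives $(1+i|z|^2)z=(1+i|z'|^2)z'$, so $z=z'$. ∎

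**Proposition 6.2.** *Replace the Gaussian factor in Definition 2.2 by independent Laplace coordinates of a common scale. Then no model is identifiable up to affine transformations.*

*Proof.* We may take the scale to be 1. Let $g\ne\mathrm{id}$ be a smooth increasing diffeomorphism of $\mathbb R$ that is the identity outside a compact set. For $p(z)=\frac12e^{-|z-a|}$, the image of $p$ under $g^{-1}$ is $q=(p\circ g)g'$.

We have $|p'|\le p$ and, as measures, $p''\le p$. So $q''\le Cq$ with $C>0$ independent of $a$. Thus $q-q''/C$ is a probability measure. Taking Fourier transforms shows that its convolution with the Laplace law of scale $C^{-1/2}$ is $q$.

Taking products over coordinates and mixing over $a$, we find that applying $g^{-1}$ coordinate-wise preserves the class of processes. Composing the emission with $g$ gives an equivalent model for which (1) fails. ∎

## 7 Conclusion

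Gaussian process noise, together with non-degenerate temporal dependence, fixes the affine structure of a latent space. Neither a finite set of regimes nor a special form of decoder is needed, and the guarantee passes to limits of fitted models.

Our conditions are sufficient, and we do not characterise all identifiable models. The emissions must be decodable, and the observation noise must be known. We identify the continuous state and its law, but not labels for infinitely many regimes. Theorem 4.1 gives neither a rate nor an efficient algorithm.

## A Proof of Theorem 3.2: removing the emissions

### A.1 Gaussian mixtures

Fix the dimension $d$ and the floor $\sigma'$ of the second model. Let $\mathcal Q$ be the set of functions $q=G*\mathcal N(0,\sigma'^2I)$ on $\mathbb R^d$, where $G$ is a positive measure of mass at most 1. We use three facts.

**(Q1)** Each $q\in\mathcal Q$ extends to an entire function with $|q(y)|\le C\exp(|\operatorname{Im}y|^2/2\sigma'^2)$. This follows from the same bound for the Gaussian kernel.

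**(Q2)** If $q\ne0$, then $q(y)\ge c\,e^{-|y|^2/\sigma'^2}$ for some $c>0$, because $|y-a|^2\le2|y|^2+2|a|^2$. Also $\log q(y)+|y|^2/2\sigma'^2$ is convex, being the logarithm of a Laplace transform.

**(Q3)** Every sequence in $\mathcal Q$ has a subsequence converging locally uniformly to a member of $\mathcal Q$. Indeed, the measures $G$ have a vaguely convergent subsequence, and $\mathcal Q$ is uniformly Lipschitz.

### A.2 Links

Let $\bar p$ be the density of $z_\tau$. Let $\pi$ be a probability measure on $\mathbb R^m\times\mathbb R^d$ with marginal densities $\bar p$ and $\bar q\in\mathcal Q$, and let $\Gamma$ be its support. We call $q\in\mathcal Q$ a *partner* of a continuous function $p$ if

$$\frac{p(z)}{\bar p(z)}=\frac{q(y)}{\bar q(y)}\qquad\text{for all }(z,y)\in\Gamma. \tag{3}$$

By continuity it suffices that (3) holds $\pi$-almost surely. A partner of a positive function is non-zero, and hence positive. We call $\pi$ a *link* if every $p\in\mathcal P$ has a partner. The projection $Y$ of $\Gamma$ to $\mathbb R^d$ has full Lebesgue measure, since $\bar q>0$.

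A *weight* is a continuous function $\beta(u)\in[0,1]$ with $\mathbb E\beta>0$. Put $p_\beta=\mathbb E[\beta(u)p_u]/\mathbb E\beta$. Given $u$, the pair $(z_\tau,x_\tau)$ has law $p_u(z)\,dz\,e(dx\mid z)$, and $z_\tau=D(x_\tau)$. Bayes' rule therefore gives

$$\mathbb E[\beta(u)\mid x_\tau]=(\mathbb E\beta)\,\frac{p_\beta}{\bar p}\big(D(x_\tau)\big). \tag{4}$$

**Lemma A.1.** *If $p_\beta$ has a partner for every weight $\beta$, then $\pi$ is a link.*

*Proof.* Let $p\in\mathcal P$. The event $E_j=\{\sup_{|z|\le j}|p_u(z)-p(z)|<1/j\}$ has positive probability. Approximate its indicator in $L^1$ by a weight $\beta_j$. The $p_u$ are uniformly bounded, so we can arrange that $|p_{\beta_j}-p|\le2/j$ on $\{|z|\le j\}$. By (Q3), a subsequence of the partners of the $p_{\beta_j}$ converges in $\mathcal Q$. Its limit is a partner of $p$. ∎

**Proposition A.2.** *Under any of (a1)–(a3), the support of every link is contained in $\{(z,y):z=Ay+b\}$ for some real $A$ and $b$.*

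We prove this in Appendices B and C.

### A.3 Concluding the proof

Two models with the same data law have the same frame law. Let $\pi$ be the law of $(D(x_\tau),D'(x_\tau))$. Equation (4) holds in both models with the same left side, and the second model's analogue of $p_\beta$ lies in $\mathcal Q$. By Lemma A.1, $\pi$ is a link. Proposition A.2 gives (1) for $t=\tau$, and $A$ has rank $m$ because $z_\tau$ has a density.

Since $\bar p>0$, the set $\{x:D(x)\ne AD'(x)+b\}$ is $e(\cdot\mid z)$-null for Lebesgue-almost every $z$. Every $z_t$ has a density, so (1) holds for all $t$. ∎

If both emissions are deterministic, then $f'(y)=f(Ay+b)$ and $y=D'(f(Ay+b))$ for almost every $y$. So $A$ is injective on a set of full measure. By Fubini's theorem its kernel is trivial, and $d=m$.

## B Proof of Proposition A.2 under (a1)

Separation says that $\Phi=[p_0:\dots:p_N]$ is a well-defined injective holomorphic immersion of $\mathbb C^m$ into complex projective space $\mathbb P^N$. In particular $\Phi$ has local holomorphic left inverses. Since the $G_i$ have compact support,

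$$p_i(\zeta)=e^{-\zeta^\top\Sigma_i^{-1}\zeta/2}\,\ell_i(\zeta),\qquad \ell_i\text{ entire},\qquad\log|\ell_i(\zeta)|\le C(1+|\zeta|).$$

Put $H_i(\zeta)=\frac12\zeta^\top(\Sigma_i^{-1}-\Sigma_0^{-1})\zeta$. Variability, homogeneity and compactness of the unit sphere give

$$|\zeta|\le C\sum_i|H_i(\zeta)|^{1/2},\qquad\zeta\in\mathbb C^m. \tag{5}$$

### B.1 Rigidity along a complex line

**Lemma B.1.** *Let $q_0,\dots,q_N$ be entire functions on $\mathbb C$ with $q_i(0)\neq0$ and $\log|q_i(w)|\le C(1+|w|^2)$. Let $\gamma$ be a $\mathbb C^m$-valued holomorphic map near $0$ with $\Phi\circ\gamma=[q_0:\dots:q_N]$. Then $\gamma$ is affine.*

*Proof.* **Step 1: maximal continuation.** After common zeros are cancelled, $\Psi=[q_0:\dots:q_N]$ is a holomorphic map $\mathbb C\to\mathbb P^N$. Consider the open set of points near which $\Psi$ has a holomorphic lift through $\Phi$. Since $\Phi$ is injective, these lifts agree on overlaps. So $\gamma$ extends to a single-valued lift on the component $\Omega$ of this set that contains $0$. We claim that

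$$|\gamma(w)|\to\infty\quad\text{as }w\to w_*\in\partial\Omega,\ w\in\Omega. \tag{6}$$

Otherwise there are $w_n\to w_*$ with $\gamma(w_n)\to\zeta_*$, and then $\Phi(\zeta_*)=\Psi(w_*)$. Choose $\rho$ holomorphic near this point of $\mathbb P^N$, with $\rho\circ\Phi=\mathrm{id}$ near $\zeta_*$. The map $\rho\circ\Psi$ is holomorphic on a disc about $w_*$, and it equals $\gamma$ near $w_n$ for large $n$. By the identity theorem, $\Phi\circ\rho\circ\Psi=\Psi$ on the whole disc. Hence $w_*\in\Omega$, a contradiction.

Let $\Omega_0$ be $\Omega$ with the countably many zeros of the $q_i$ removed. On $\Omega_0$ no $\ell_i\circ\gamma$ vanishes, and

$$\operatorname{Re}H_i(\gamma)=\log|\ell_i(\gamma)|-\log|\ell_0(\gamma)|+\log|q_0|-\log|q_i| .$$

**Step 2: a bound along Brownian paths.** Fix $w\in\Omega_0$ and $r>|w|$. For $n>|\gamma(w)|$, let

$$O_n=\{v\in\Omega:\ |v|<r,\ |\gamma(v)|<n\}.$$

By (6), $O_n$ has compact closure in $\Omega$. Let $B$ be planar Brownian motion started at $w$, and let $S_n$ be its exit time from $O_n$. Almost surely $B$ avoids the countable set $\Omega\setminus\Omega_0$. Put

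$$M_n=\mathbb E_w\sup_{t\le S_n}|\gamma(B_t)|\le n .$$

Below, $C_w$ denotes constants that may depend on $w$, but not on $n$ or $r$.

Let $F$ be holomorphic on $\Omega$ with $F(w)\ne0$. Subharmonicity gives $\mathbb E_w\log|F(B_{S_n})|\ge\log|F(w)|$, and hence

$$\mathbb E_w\big|\log|F(B_{S_n})|\big|\le2\,\mathbb E_w\log^+|F(B_{S_n})|-\log|F(w)| .$$

Applying this to the four terms in the expression for $\operatorname{Re}H_i(\gamma)$ gives

$$\mathbb E_w|\operatorname{Re}H_i(\gamma(B_{S_n}))|\le C_w(1+r^2+M_n).$$

Next, for any holomorphic $F$ on $\Omega$, we have with a universal constant

$$\mathbb E_w\sup_{t\le S_n}|F(B_t)|^{1/2}\le C\big(|F(w)|+\mathbb E_w|\operatorname{Re}F(B_{S_n})|\big)^{1/2}. \tag{7}$$

To prove (7), let $U$ and $V$ be the real and imaginary parts of $F(B_{t\wedge S_n})-F(w)$. They are bounded continuous martingales. By the Cauchy–Riemann equations they have the same quadratic variation. Integrating Doob's inequality $\mathbb P(\sup|U|>\lambda)\le\mathbb E|U_\infty|/\lambda$ gives

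$$\mathbb E\sup|U|^{1/2}\le2(\mathbb E|U_\infty|)^{1/2}.$$

For continuous martingales $X$ started at zero, the Burkholder–Davis–Gundy inequalities say that $\mathbb E\sup|X|^{1/2}$ and $\mathbb E\langle X\rangle_\infty^{1/4}$ agree up to universal factors (Revuz & Yor, 1999, Theorem IV.4.1). So $\mathbb E\sup|V|^{1/2}\le C\,\mathbb E\sup|U|^{1/2}$, and (7) follows.

Combining (5) with (7) for $F=H_i\circ\gamma$, we obtain

$$M_n\le C_w(1+r^2+M_n)^{1/2}.$$

As $M_n$ is finite, this gives $M_n\le C_w(1+r)$.

**Step 3: the domain has no boundary.** The times $S_n$ increase to the exit time $S$ from $\Omega\cap\{|v|<r\}$. By monotone convergence,

$$\mathbb E_w\sup_{t<S}|\gamma(B_t)|\le C_w(1+r).$$

So this supremum is almost surely finite, and (6) shows that $B_S\notin\partial\Omega$. Thus $B_S\in\Omega$, and $S$ is the exit time from the full disc of radius $r$. By optional stopping and dominated convergence,

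$$\gamma(w)=\mathbb E_w\gamma(B_S),\qquad \mathbb E_w|\gamma(B_S)|\le C_w(1+r).$$

These conclusions hold for every starting point in $\Omega_0$, including $0$.

Take $r=2|w|+1$. By the Poisson kernel formula, the exit law of the disc from $w$ is at most three times the exit law from $0$. Therefore

$$|\gamma(w)|\le3\,\mathbb E_0|\gamma(B_S)|\le 6C_0(1+|w|).$$

The constant $C_0$ belongs to the starting point $0$ and does not depend on $w$. The bound extends from $\Omega_0$ to $\Omega$ by continuity. By (6), $\partial\Omega$ is empty. So $\gamma$ is entire with linear growth, and hence affine. ∎

### B.2 From lines to the link

Let $q_i$ be a partner of $p_i$, and define $\Psi(y)=[q_0(y):\dots:q_N(y)]$ on $\mathbb R^d$. By (3), $\Phi(z)=\Psi(y)$ on $\Gamma$.

Choose a small closed ball $Z\subset\mathbb R^m$ and a holomorphic map $\rho$ on an open set $U\supset\Phi(Z)$, with $\rho\circ\Phi=\mathrm{id}$ on $Z$. The closed set

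$$E=\{y:(z,y)\in\Gamma\text{ for some }z\in Z\}$$

has positive Lebesgue measure, because $\pi(Z\times\mathbb R^d)>0$. The map $g=\rho\circ\Psi$ is analytic on the open set $\Psi^{-1}(U)\supset E$. On $E$ it is real and satisfies $\Phi\circ g=\Psi$. Choose a ball $V\subset\Psi^{-1}(U)$ that meets $E$ in positive measure. By analyticity, both properties hold throughout $V$.

For $y_0\in V$ and $v\in\mathbb R^d$, apply Lemma B.1 to the functions $w\mapsto q_i(y_0+wv)$ and to $\gamma(w)=g(y_0+wv)$. Its hypotheses follow from (Q1) and the positivity of the $q_i$. So all second derivatives of $g$ vanish, and $g(y)=Ay+b$ on $V$.

By analyticity, $\Phi(Ay+b)=\Psi(y)$ on all of $\mathbb R^d$. For $(z,y)\in\Gamma$ this gives $\Phi(z)=\Phi(Ay+b)$, and so $z=Ay+b$. ∎

## C Proof of Proposition A.2 under (a2) and (a3)

### C.1 Condition (a2)

Write $p_\mu=G_\mu*\mathcal N(\mu,\Sigma)$ and let $q_\mu$ be a partner. Expanding the square in the Gaussian kernel gives

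$$\log p_\mu(z)=\mu^\top\Sigma^{-1}z+c(\mu)+O(1), \tag{8}$$

where the error is bounded in terms of $z$, $\Sigma$ and $R$ only.

Take points $(z_j,y_j)\in\Gamma$, $j=0,\dots,k$, such that $y_0=\sum_{j\ge1}\lambda_jy_j$ is a convex combination. By (Q2),

$$\log q_\mu(y_0)-\sum_{j\ge1}\lambda_j\log q_\mu(y_j)$$

is bounded above uniformly in $\mu$. By (3), the same holds with $p_\mu(z_j)$ in place of $q_\mu(y_j)$. By (8),

$$\sup_{\mu\in M}\ \mu^\top\Sigma^{-1}\Big(z_0-\sum_{j\ge1}\lambda_jz_j\Big)<\infty .$$

Since $M$ lies in no half-space, $z_0=\sum_{j\ge1}\lambda_jz_j$.

Hence, over any $d$-simplex with vertices in $Y$, the set $\Gamma$ lies in the graph of an affine map. Since $Y$ is dense, we can exhaust $\mathbb R^d$ by an increasing sequence of such simplices. Their affine maps agree on a dense subset of the first simplex, so they coincide. ∎

### C.2 Condition (a3)

Equation (3) is linear in $(p,q)$. So for each $\mu$ in the open set, it holds with $p=\mathcal N(\mu,\Sigma)$ and some $q_\mu$ in the linear span of $\mathcal Q$. These functions satisfy (Q1) and are positive on $Y$.

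Fix $\mu_0$ in the open set and a coordinate $k$, with unit vector $e_k$. For small $s$ there is a constant $c_s>0$ such that

$$F_s(y):=c_s\,\frac{q_{\mu_0+s\Sigma e_k}(y)}{q_{\mu_0}(y)}=e^{s\,e_k^\top z}\qquad\text{on }\Gamma .$$

Fix a small $s>0$ and put $s'=s/\sqrt2$. On a small ball $V$ about a point of $Y$, both $F_s$ and $F_{s'}$ are positive and analytic. Since $Y$ is dense, $F_{s'}=F_s^{1/\sqrt2}$ on $V$.

Restrict to the complexification of a real line through a point of $V$. There $F_s$ and $F_{s'}$ are meromorphic, and their logarithmic derivatives differ by the factor $\sqrt2$. Both have integer residues, so all residues vanish. Thus $F_s$ is entire and zero-free on the line.

An entire quotient of entire functions of order at most two has order at most two. By Hadamard's theorem, $\log F_s$ is a polynomial of degree at most two on the line. It follows that $g_k=s^{-1}\log F_s$ is a polynomial of degree at most two on $V$. The identity $F_s=e^{sg_k}$, with its denominator cleared, extends to $\mathbb R^d$. Doing this for each $k$ gives $z=g(y)$ on $\Gamma$, with $g$ polynomial of degree at most two.

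Now take a finite Gaussian mixture $p\in\mathcal P$ with partner $q$. Multiplying (3) by $e^{\lambda|z|}$ and integrating against $\pi$ gives

$$\int e^{\lambda|g(y)|}q(y)\,dy=\int e^{\lambda|z|}p(z)\,dz<\infty\qquad\text{for all }\lambda>0 .$$

If $g$ had degree two, then $|g(y)|\ge c|y|^2$ for large $y$ in an open cone. By (Q2), the left side would be infinite for large $\lambda$. So $g$ is affine. ∎

## D Proof of SDS identifiability

### D.1 Separation holds for almost all shifts

**Lemma D.1.** *Let $\tilde p_i=G_i*\mathcal N(0,\Sigma_i)$ for $i=0,\dots,4m+2$, with $G_i$ probability measures and $\Sigma_i\succ0$. For Lebesgue-almost all real vectors $(\mu_i)_i$, the densities $p_i=\tilde p_i(\cdot-\mu_i)$ satisfy the separation condition in (a1).*

*Proof.* If separation fails, one of the following two systems has a solution with $c\in\mathbb C$:

$$\tilde p_i(\zeta-\mu_i)-c\,\tilde p_i(\zeta'-\mu_i)=0\ \text{ for all }i,\qquad\zeta\ne\zeta';$$

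$$\partial_v\tilde p_i(\zeta-\mu_i)-c\,\tilde p_i(\zeta-\mu_i)=0\ \text{ for all }i,\qquad v\ne0 .$$

A common zero of the $p_i$ is covered by the first system with $c=0$. Each system has the form $F_i(\lambda,\mu_i)=0$, where the $F_i$ are real-analytic and $\lambda$ ranges over an open subset of $\mathbb R^{4m+2}$.

We claim that $F_i(\lambda,\cdot)$ never vanishes identically. The Fourier transform of $\tilde p_i$ has Gaussian decay, so the inversion formula holds at complex points. It is also non-zero near the origin. Thus $F_i(\lambda,\cdot)\equiv0$ would imply, for all small real $\omega$, that

$$e^{\mathrm i\zeta\cdot\omega}=c\,e^{\mathrm i\zeta'\cdot\omega}\qquad\text{or}\qquad \mathrm i\,v\cdot\omega=c,$$

respectively. These force $\zeta=\zeta'$ or $v=0$, which proves the claim.

At a solution, the real or imaginary part of $F_i(\lambda,\cdot)$ therefore vanishes to finite order at $\mu_i$. So it has a $\mu$-derivative $K_i$, possibly of order zero, with

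$$K_i(\lambda,\mu_i)=0,\qquad\nabla_\mu K_i(\lambda,\mu_i)\ne0 .$$

There are countably many choices of $(K_i)_i$. For each choice, these conditions define a submanifold of codimension $4m+3$ in the space of all $(\lambda,(\mu_i)_i)$, because the $\mu$-gradients lie in different blocks. Its dimension is one less than that of the space of all $(\mu_i)_i$. Its projection to that space is therefore null. ∎

### D.2 Proof of Theorem 3.3(i) and (ii)

Take $\tau=2$. Let $G_z$ be the conditional law of $\mathbf m(z_1,s_2)$ given $z_1=z$. The predictive density is $G_z*\mathcal N(\mu(z),\Sigma(z))$.

For (ii), this density belongs to $\mathcal P$ for almost every $z$. The corresponding values $\mu(z)$ lie in no half-space, so (a2) holds.

For (i), consider the triple $(G_z,\psi(z),\Sigma(z))$, with the weak topology on its first coordinate. Let $Z_0$ be the set of $z$ for which $G_z$ has compact support and the triple lies in the support of its own law. This set has probability one and does not depend on $W$. For each $W$, the map $(G,\psi,\Sigma)\mapsto G*\mathcal N(W\psi,\Sigma)$ is continuous into $C(\mathbb R^m)$. So every $z\in Z_0$ gives a member of $\mathcal P$, for every $W$.

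Choose $v_0,\dots,v_{4m+2}\in Z_0$ with the $\psi(v_i)$ linearly independent. The linear map $W\mapsto(W\psi(v_i))_i$ is onto. By Lemma D.1, the predictive densities at these points satisfy separation for almost every $W$.

By hypothesis, the forms $\zeta^\top(\Sigma(z)^{-1}-\Sigma(v_0)^{-1})\zeta$, $z\in Z_0$, have no common non-zero root. Finitely many of them span the rest, and we add the corresponding points to our list. This gives variability. Adding densities preserves separation, so (a1) holds. ∎

### D.3 Proof of Theorem 3.3(iii)

Take $\tau=3$. Put $\alpha_j(v)=\mathbb P(s_2=j\mid z_1=v)$, which is positive because $Q(v)$ has no zero column. Given $(z_1,z_2)=(v,z)$, the predictive density is a mixture of the $\mathcal N(\mathbf m_k(z),\Sigma_k)$. Its weights are proportional to $Q(z)^\top\eta(v,z)$, where

$$\eta_j(v,z)=\alpha_j(v)\,\mathcal N(z;\mathbf m_j(v),\Sigma_j).$$

This density is continuous in $(v,z)$, and $(z_1,z_2)$ has full support. So it belongs to $\mathcal P$ for every $(v,z)$.

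Let $\theta_j=\Sigma_j^{-1}\mathbf m_j$. For points $v_1,\dots,v_K$,

$$\det[\eta_j(v_i,z)]=\prod_je^{-z^\top\Sigma_j^{-1}z/2}\ \sum_{\kappa}c_\kappa\exp\Big(z^\top\sum_i\theta_{\kappa(i)}(v_i)\Big),$$

where $\kappa$ runs over permutations and the constants $c_\kappa$ are non-zero. For two different permutations, the difference of the vectors $\sum_i\theta_{\kappa(i)}(v_i)$ is a non-constant analytic function of $(v_1,\dots,v_K)$. So we may choose the $v_i$ to make all these vectors distinct. The determinant is then a non-zero analytic function of $z$.

Hence, for $z$ in a dense open set, every $\mathcal N(\mathbf m_k(z),\Sigma_k)$ is a linear combination of finite mixtures in $\mathcal P$. For the regime with an invertible Jacobian, the image of this set under $\mathbf m_k$ contains an open set. This is (a3). ∎

### D.4 Proof of Corollary 3.4

If $p=G*\mathcal N(0,\Sigma)$ with $G$ compactly supported, then $-2\lambda^{-2}\log p(\lambda z+b)\to z^\top\Sigma^{-1}z$ as $\lambda\to\infty$. By (1), the second model's predictive density is $|\det A|\,p_u(Ay+b)$. Its inverse noise covariance is therefore $A^\top\Sigma(z_1)^{-1}A$, so this matrix is almost surely diagonal.

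By variability, the values of $\Sigma(z_1)^{-1}$ on any set of probability one span all diagonal matrices. So $A^\top e_ke_k^\top A$ is diagonal for each $k$. Each row of the invertible matrix $A$ thus has exactly one non-zero entry. ∎

## E Proof of Theorem 4.1

Let $\pi_j$ be the law of $(z_\tau,D_j(x_\tau))$ under the true model. It suffices to show that every subsequence has a further subsequence along which $\pi_j$ converges weakly to a link. Proposition A.2 then gives

$$\inf_{h\text{ affine}}\mathbb E\min\big(1,|h(D_j(x_\tau))-z_\tau|\big)\to0 .$$

The claim for other $t$ follows because the law of $x_t$ is absolutely continuous with respect to that of $x_\tau$.

Write $\mathbb E_j$ for expectation under model $j$, and $\bar q_j\in\mathcal Q$ for its latent density at time $\tau$. By tightness and (Q3), we may assume that $\bar q_j\to\bar q\in\mathcal Q$ locally uniformly, with $\bar q$ a probability density.

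Fix a weight $\beta$. In both cases the frame laws converge weakly; in case (ii) this follows by dividing characteristic functions and applying Lévy's continuity theorem. So $\mathbb E_j\beta\to\mathbb E\beta>0$. Equation (4) for model $j$ reads

$$\mathbb E_j[\beta\mid x_\tau]=R_j(D_j(x_\tau)),\qquad R_j=(\mathbb E_j\beta)\,\frac{q_{j,\beta}}{\bar q_j}\in[0,1],\qquad q_{j,\beta}\in\mathcal Q .$$

By (Q3), any subsequence has a further one along which $R_j\to R=(\mathbb E\beta)\,q_\beta/\bar q$ locally uniformly, with $q_\beta\in\mathcal Q$. Put $R^*=(\mathbb E\beta)\,p_\beta/\bar p$.

In each case we first choose a limit $\pi$, independently of $\beta$, with second marginal $\bar q$. We then show that $R^*(z)=R(y)$ holds $\pi$-almost surely. This makes $q_\beta$ a partner of $p_\beta$, and Lemma A.1 shows that $\pi$ is a link.

**Case (i).** By convergence in total variation, the second marginal of $\pi_j$ converges to $\bar q$. So the $\pi_j$ are tight, and we pass to a weak limit $\pi$. Let $\varphi$ be the sign of $R^*\circ D-R_j\circ D_j$. Using (4) in both models,

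$$\int|R^*(z)-R_j(y)|\,d\pi_j=(\mathbb E-\mathbb E_j)\Big[\varphi(x_\tau)\big(\beta(u)-R_j(D_j(x_\tau))\big)\Big]\to0 .$$

The integrands on the left are uniformly bounded and continuous, and they converge locally uniformly. Hence $\int|R^*(z)-R(y)|\,d\pi=0$.

**Case (ii).** Under the models $j$, both $x_\tau$ and $D_j(x_\tau)$ are tight. Together with equicontinuity, this makes the $D_j$ locally uniformly bounded. By the Arzelà–Ascoli theorem we may assume that $D_j\to D_\infty$ locally uniformly. Then $\pi_j$ converges to the law $\pi$ of $(z_\tau,D_\infty(x_\tau))$. The law of $D_j(x_\tau)$ under model $j$ converges to the second marginal of $\pi$, which is therefore $\bar q$.

For bounded continuous $\varphi$, we pass to the limit in

$$\mathbb E_j\Big[\varphi(x_\tau)\big(\beta(u)-R_j(D_j(x_\tau))\big)\Big]=0$$

and obtain $\mathbb E[\beta\mid x_\tau]=R(D_\infty(x_\tau))$. By (4), this conditional expectation also equals $R^*(z_\tau)$. ∎
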